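# Minimax Subspace Estimation on Random Graphs near the Largest Feasible Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the column space of an $n_1\times n_2$ connectivity matrix from one random bipartite graph. The matrix has rank $r\ge2$, entries in $[0,p]$, and $r$th singular value at least $\sigma_*$, with $n_1\ge n_2$ and $p\le1/2$. Zhou, Zhou, Li and Zhang obtained the minimax squared Frobenius rate $r\lambda$, where $\lambda=(n_1p/\sigma_*^2)\wedge1$, when $\sigma_*$ is a small fraction of its largest feasible value. We determine how far this rate can be improved for stronger signals.

Write $\sigma_*^2=(1-\varepsilon)n_1n_2p^2/(4(r-1))$ and assume $\varepsilon\ge C_*r\log n_2/n_2$ for a large constant $C_*$. The rate $r\lambda$ remains optimal while $\varepsilon\ge\sqrt\lambda$. For smaller $\varepsilon$ it becomes $r\varepsilon\,(1\wedge\sqrt{\lambda\log(e+\lambda/\varepsilon^2)})$, plus a term of the form $r\exp(-\Theta(n_2p/r))$. For fixed rank we find the sharp constant in this exponent. In operator norm, the rate $\lambda$ remains optimal on the longer range $\varepsilon\ge\sqrt\lambda/r$.

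## 1 Introduction

A random bipartite graph with parts of sizes $n_1\ge n_2$ is described by an adjacency matrix $A$ with independent entries

$$A_{ij}\sim\mathrm{Bernoulli}(M_{ij}),\qquad (i,j)\in[n_1]\times[n_2].$$

Our target is the orthogonal projection $P_M$ onto the column space of the connectivity matrix $M$. Following Zhou, Zhou, Li and Zhang [15], we use the parameter space

$$\Theta_2=\{M\in[0,p]^{n_1\times n_2}:\ \mathrm{rank}(M)=r,\ \sigma_r(M)\ge\sigma_*\}.$$

The minimax risks, with the infimum over estimators that are rank-$r$ projections, are

$$R_{\rm F}=\inf_{\hat P}\sup_{M\in\Theta_2}\mathbb E\|\hat P-P_M\|_{\rm F}^2,\qquad R_{\rm op}=\inf_{\hat P}\sup_{M\in\Theta_2}\mathbb E\|\hat P-P_M\|_{\rm op}^2 .$$

Let $\lambda=(n_1p/\sigma_*^2)\wedge1$. Theorem 4 of [15] shows that a regularized spectral estimator has losses $O(r\lambda)$ and $O(\lambda)$. For $r\ge2$, Theorem 5 of [15] gives matching lower bounds when $r\le n_1/C_0$ and $r\sigma_*^2\le n_1n_2p^2/C_0$, with $C_0$ sufficiently large. Up to a constant, the last condition is needed for $\Theta_2$ to be nonempty. One might therefore expect the same rates on every nonempty parameter space.

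This expectation is false. The true ceiling for $\sigma_*^2$ is $n_1n_2p^2/(4(r-1))$. Let $\varepsilon$ be the relative distance from it. For $r\ge2$, $p\le1/2$ and $\varepsilon\ge C_*r\log n_2/n_2$, we prove

$$r\{\psi(\varepsilon)+e^{-\mu}\}\ \lesssim\ R_{\rm F}\ \lesssim\ r\{\psi(\varepsilon)+e^{-c\mu}\},$$

where all constants are universal and

$$\psi(x)=\min\Big\{\lambda,\ x,\ x\sqrt{\lambda\log(e+\lambda/x^2)}\Big\},\qquad \mu=\frac{n_2p}{2(r-1)}.\tag{1}$$

If the implied constant may depend on $r$ and $c$, then any $c<1$ is allowed.

For example, fix $r$, let $d=n_2p\to\infty$, and take $\varepsilon=d^{-a}$ within the range above. The risk is of order $d^{-1}$ for $0<a\le1/2$, and of order $d^{-a-1/2}\sqrt{\log d}$ for $a>1/2$. A vanishing relative change in $\sigma_*$ thus changes the polynomial rate.

Minimax rates for singular subspaces under Gaussian noise were obtained in [3]. Heteroskedastic and unbalanced versions appear in [1, 11, 13]. To our knowledge, none of this work treats a signal that nearly saturates an entrywise bound, and the bounds of [15] are the best previously available for our problem.

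The ceiling itself is the rectangular form of Nikiforov's bound on singular values of graphs [8], where Hadamard-type extremal examples also appear. The function $\psi$ has the shape of the Donoho–Johnstone rate over $\ell_1$ balls [4]. The exponential term is of the kind found in community detection [5, 12, 14]. Our contribution is to show that both govern the low-rank class $\Theta_2$, whose definition imposes no $\ell_1$ constraint and no communities.

We use the following notation. Put $k=r-1$ and $N=n_1n_2$. The letters $c,C$ denote positive constants, universal unless stated otherwise, and $a\lesssim b$ means $a\le Cb$. The $i$th row of a matrix $X$, viewed as a column vector, is $X_i$, and $X_{IJ}$ is a submatrix. The all-ones vector is $\mathbf 1$. To *trim* a submatrix of $A$ means to set to zero its rows and columns that contain more than $8n_1p$ ones.

Section 2 describes the parameter space near the ceiling. Section 3 gives the estimator and the upper and lower bounds. Section 4 lists what remains open. The proofs are in the appendices.

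## 2 The Largest Feasible Signal

For $r\ge2$, define the *slack* $\varepsilon$ by

$$\sigma_*^2=(1-\varepsilon)\frac{Np^2}{4k}.$$

Our standing assumption is that, for a sufficiently large universal constant $C_*$,

$$2\le r\le n_2\le n_1,\qquad 0<p\le\tfrac12,\qquad \frac{C_*r\log n_2}{n_2}\le\varepsilon<1.\tag{2}$$

**Proposition 1.** *Let $r\ge2$. If $\Theta_2$ is nonempty, then $\varepsilon\ge0$, and every $M\in\Theta_2$ satisfies*

$$\frac1N\sum_{i,j}\frac{M_{ij}\wedge(p-M_{ij})}{p}\le\frac\varepsilon2.\tag{3}$$

*Conversely, $\Theta_2$ is nonempty under (2).*

The following example shows that the ceiling can be attained. Let $Y$ be an $n_1\times r$ matrix with columns $y_0,\dots,y_k$, in which each row is either zero or a sign vector with first entry $1$. Let $m=\lfloor n_2/(2k)\rfloor$. Define $M(Y)$ to have $m$ copies of each of the $2k$ columns $p(y_0\pm y_a)/2$, $a\in[k]$, followed by zero columns. Then $M(Y)$ has the same column space as $Y$, and

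$$M(Y)M(Y)^\top=\frac{mp^2}{2}\sum_{a=1}^k(y_0y_0^\top+y_ay_a^\top)\succeq\frac{mp^2}{2}YY^\top.\tag{4}$$

If $2k$ divides $n_2$ and $Y$ consists of the first $r$ columns of a normalized Hadamard matrix, then $M(Y)\in\Theta_2$ with $\varepsilon=0$.

## 3 Singular Space Estimation

### 3.1 Entrywise Thresholding and Upper Bound

By (3), a small slack forces most entries of $M$ to be close to $0$ or $p$. To exploit this, we first estimate individual entries and then move values near an endpoint to that endpoint. For a large constant $C_1$, let

$$\tau=\tfrac14\wedge C_1\sqrt{\lambda\log(e+\lambda/\varepsilon^2)}.$$

Let $h_\tau$ equal $0$ on $(-\infty,\tau]$, equal $1$ on $[1-\tau,\infty)$, and be linear in between.

---

**Algorithm 1** Subspace estimation by entrywise thresholding

**Input:** $A$, $p$, $r$, $\sigma_*$. **Output:** a projection $\hat P$.

1. Assign the rows independently and uniformly to $I_1,I_2,I_3$, and the columns to $J_1,J_2,J_3$.
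2. Let $U'$ hold the top $r$ left singular vectors of the trimmed $A_{I_2J_3}$. Let $V'$ hold the top $r$ right singular vectors of the trimmed $A_{I_3J_2}$.
3. Let $\tilde U$ be nearest to $U'$ in operator norm among matrices whose squared row norms are at most $48r/n_1$. Define $\tilde V$ from $V'$ in the same way, with bound $48r/n_2$.
4. Set $\tilde M_{I_1J_1}=A_{I_1J_2}\tilde V(\tilde U^\top A_{I_2J_2}\tilde V)^{-1}\tilde U^\top A_{I_2J_1}$, or zero if this is undefined.
5. Fill the other eight blocks by repeating steps 2–4 with the row labels and column labels shifted cyclically.
6. Set $\hat M_{ij}=p\,h_\tau(\tilde M_{ij}/p)$. Output the projection onto the top $r$ left singular vectors of $\hat M$.

---

**Remark 1.** Step 4 is a Schur complement formula of the type used in structured matrix completion [2]. Without noise it is exact for any $\tilde U,\tilde V$ that make the middle matrix invertible. The preliminary subspaces therefore need only constant accuracy. Step 3 is a convex problem.

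**Theorem 1.** *Under (2),*

$$R_{\rm F}\lesssim r\{\psi(\varepsilon)+e^{-c\mu}\},\qquad R_{\rm op}\lesssim\lambda\wedge\{\sqrt{\log r}\,\psi(r\varepsilon)+re^{-c\mu}\}.$$

*There is a constant $c_0>0$ such that Algorithm 1 attains the first bound whenever $\varepsilon^2\le\lambda\le c_0$.*

Outside that range, the spectral estimator already attains the first bound. For fixed rank, a clustering estimator sharpens the exponent.

**Theorem 2.** *Under (2), for every $\gamma\in(0,1)$ there is a constant $C_{r,\gamma}$, depending only on $r$ and $\gamma$, such that*

$$R_{\rm op}\le R_{\rm F}\le C_{r,\gamma}\{\psi(\varepsilon)+e^{-(1-\gamma)\mu}\}.$$

For fixed rank, these gains cannot be obtained by a finer analysis of the spectral estimator.

**Proposition 2.** *Fix $r$. Suppose that (2) holds, $\varepsilon\le1/2$ and $n_2p\to\infty$. For every sequence $M\in\Theta_2$, the projection produced by Algorithm 3 of [15] satisfies $\|\hat P-P_M\|_{\rm F}^2\ge c\lambda$ with probability tending to one.*

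### 3.2 Minimax Lower Bound

Our main result limits any further improvement.

**Theorem 3.** *Under (2),*

$$R_{\rm F}\gtrsim r\{\psi(\varepsilon)+e^{-\mu}\},\qquad R_{\rm op}\gtrsim\psi(r\varepsilon)+e^{-\mu}.$$

**Corollary 1.** *Along any sequence of parameters satisfying (2), $R_{\rm F}=o(r\lambda)$ if and only if $\lambda\to0$ and $\varepsilon=o(\sqrt\lambda)$. Moreover, $R_{\rm op}$ is of order $\lambda$ whenever $\varepsilon\ge\sqrt\lambda/r$.*

**Remark 2.** Under (2), the minimax rates of [15, Theorem 5] hold with $C_0=(1+a)\,4(r-1)/r$ for every $a>0$, with constants depending only on $a$. No value below $4(r-1)/r$ is possible, since it would admit empty parameter spaces.

**Remark 3.** The two losses separate when the rank grows. Suppose $\lambda\to0$ and $\sqrt\lambda/r\le\varepsilon\ll\sqrt\lambda$. Then the Frobenius rate of [15] can be improved, while the operator rate cannot. The reason is that all the slack can be spent on one direction.

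**Proof Sketch of Theorem 3.** The two terms come from different extremal matrices.

For $\psi$, we use a Hadamard design in which each row can be changed in order $r$ directions without changing its support or increasing the rank. Keeping the support matters, because a single edge reveals that an entry is nonzero. We hide spikes within groups of identical rows and preserve the group averages. This can only increase the Gram matrix. Resizing the column blocks then returns the entries to $[0,p]$.

For $e^{-\mu}$, we use $M(Y)$, where each sign of $Y$ is erased with probability $(1-p)^m$. Independent signs would cost slack of order $\sqrt{r/n_1}$, which can exceed $\varepsilon$. We therefore make only half of the rows random and condition on their approximate Gram matrix. The other half is chosen to cancel its deviation from a multiple of the identity.

### 3.3 Comparison with Sequence Models and Stochastic Block Models

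For small $\lambda$ there are three regimes. If $\varepsilon\ge\sqrt\lambda$, the problem behaves like estimation of $n_1r$ unconstrained means, each with noise variance $\lambda$. Below $\sqrt\lambda$, the constraint (3) becomes active and gives the $\ell_1$ rate of [4].

For fixed rank and still smaller slack, the dominant error comes from confusing two row types, as in a block model. Since $\Theta_2$ does not specify the types, their separation must be derived from the singular value constraint. Appendix C shows that they disagree on a fraction at least about $1/k$ of the columns. This gives the exponent $n_2p/(2k)$.

## 4 Discussion

### 4.1 Growing Rank

When $r\to\infty$, our Frobenius bounds match except for the constant in the exponent. Our operator bounds also leave a factor $\sqrt{\log r}$ in the first term and a factor $r$ in the second. We have not closed these gaps.

### 4.2 Remaining Parameters

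We do not determine the risk for $\varepsilon<C_*r\log n_2/n_2$ or for $p>1/2$. Algorithm 1 uses $\sigma_*$ to choose its threshold, and adaptation to an unknown slack is not addressed.

## 5 Conclusion

Under (2), the Frobenius rate of [15] can be improved exactly when $\lambda\to0$ and $\sigma_*^2$ lies within a relative distance $o(\sqrt\lambda)$ of its ceiling. Theorems 1 and 3 determine the size of the improvement up to the constant in an exponential term. Theorem 2 identifies that constant for fixed rank.

## A Preliminaries and Proof of Proposition 1

**The rate function.** The function $\psi$ is nondecreasing. It equals $\lambda$ for $x\ge\sqrt\lambda$, and it is at least $x\sqrt\lambda$ for $x\le\sqrt\lambda$. Also, $\lambda=1\wedge\frac{2}{(1-\varepsilon)\mu}$. Hence, under (2) and for each fixed $a>0$,

$$\psi(\varepsilon)\ge\lambda\varepsilon\ge n_2^{-2},\qquad\psi(x)\ge c_ax\quad\text{for }x\le e^{-a\mu}.\tag{5}$$

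For the last claim, note that $\lambda\ge1\wedge(2/\mu)$. This bounds both $\lambda/x$ and $\lambda\log(e+\lambda/x^2)$ from below in terms of $a$.

**Bernstein's inequality.** For independent centered $X_l$ with $\|X_l\|\le b$,

$$\mathbb P\Big(\Big\|\sum X_l\Big\|\ge t\Big)\le d_0\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

For scalars and Euclidean vectors, $d_0=2$ and $v=\sum\mathbb E\|X_l\|^2$ [9]. For $r\times r$ matrices in operator norm, $d_0=2r$ and $v=\|\sum\mathbb EX_lX_l^\top\|_{\rm op}\vee\|\sum\mathbb EX_l^\top X_l\|_{\rm op}$ [10]. We take $C_*$ large enough that each failure probability $Cre^{-cn_2/r}$ below is at most $n_2^{-2}$.

**Trimming.** Theorem 2.1 of [7] concerns an $n$-vertex graph with independent edges of probability at most $d/n$. With probability at least $1-n^{-2}$, the following holds. After reducing the weights of edges at any set of at most $10n/d$ vertices, the adjacency matrix is within $C(\sqrt d+\sqrt{d'})$ of the original mean in operator norm. Here $d'$ is the resulting maximum degree.

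Take $n=2n_1$ and $d=2n_1p$. The probability that some $\lceil5/p\rceil$ rows all have degree above $8n_1p$ is at most $2^{n_1}e^{-40n_1}$, and the same holds for columns. Thus, for fixed $I,J$, with probability at least $1-Cn_1^{-2}$,

$$\|(A_{IJ})^{\rm trim}-M_{IJ}\|_{\rm op}\le C\sqrt{n_1p}.\tag{6}$$

**Perturbation.** Let $X$ have rank $s$, and let $\hat P$ project onto the top $s$ left singular vectors of $\hat X$. In either norm, $\|(I-\hat P)X\|\le\|\hat P\hat X-X\|\le2\|\hat X-X\|$. Therefore

$$\|\hat P-P_X\|\le\sqrt8\,\|\hat X-X\|/\sigma_s(X).\tag{7}$$

In particular, (6) and (7) recover the bounds $R_{\rm op}\lesssim\lambda$ and $R_{\rm F}\le2rR_{\rm op}\lesssim r\lambda$ of [15].

**Proof of Proposition 1.** Let

$$S=2M/p-\mathbf 1\mathbf 1^\top,\qquad v=\mathbf 1/\sqrt{n_2},\qquad S_0=S(I-vv^\top).$$

The matrix $pS_0/2=M(I-vv^\top)$ differs from $M$ by a matrix of rank at most one. By interlacing,

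$$\sigma_k(S_0)^2\ge4\sigma_*^2/p^2=(1-\varepsilon)N/k.\tag{8}$$

Thus $N\ge\|S\|_{\rm F}^2\ge(1-\varepsilon)N$, which gives $\varepsilon\ge0$. The summand in (3) is $(1-|S_{ij}|)/2\le(1-S_{ij}^2)/2$, which gives (3). Nonemptiness follows from the construction in Appendix E.1. ∎

## B Proof of Theorem 1

Fix a small constant $c_0\le1/16$. If $\varepsilon>\sqrt\lambda$, then $\psi(\varepsilon)=\lambda$ and the spectral bound applies. If $\lambda>c_0$, then either $\varepsilon>1/2$ or $\mu\le4/c_0$. In both cases $\psi(\varepsilon)+e^{-c\mu}\gtrsim1$, and $R_{\rm F}\le2r$ suffices.

Assume now that $\varepsilon^2\le\lambda\le c_0$. Then $\varepsilon\le1/2$, and $\lambda$ has the same order as $r/(n_2p)$ and $1/\mu$. We analyze the block $I_1\times J_1$. The other eight are identical.

**Preliminary subspaces.** Write the SVD as $M=U\Sigma V^\top$, and let $E=A-M$. Since $\sigma_*\|U_i\|\le\|M_i\|\le p\sqrt{n_2}$, and similarly for columns,

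$$\|U_i\|^2\le8r/n_1,\qquad\|V_j\|^2\le8r/n_2.\tag{9}$$

By matrix Bernstein, $U_{I_a}^\top U_{I_a}\succeq I/6$ and $V_{J_a}^\top V_{J_a}\succeq I/6$ for all $a$, except with probability $Cre^{-cn_2/r}$. Each block of $M$ then has rank $r$ and $r$th singular value at least $\sigma_*/6$.

By (6) and (7), some orthonormal basis $Q$ of the column space of $U_{I_2}$ satisfies $\|U'-Q\|_{\rm op}\le C\sqrt\lambda\le1/4$. Its squared row norms are at most $48r/n_1$, so $\|\tilde U-Q\|_{\rm op}\le1/2$. Hence $\sigma_r(U_{I_2}^\top\tilde U)\ge1/(2\sqrt6)$. The same reasoning applies to $\tilde V$.

Step 4 is unchanged if we replace $\tilde U,\tilde V$ by

$$\bar U=\tilde U(U_{I_2}^\top\tilde U)^{-1},\qquad\bar V=\tilde V(V_{J_2}^\top\tilde V)^{-1}.$$

These matrices have bounded operator norms and satisfy (9) up to a constant. We condition on the partition and on the two blocks used in step 2.

**Entrywise error.** For $i\in I_1$ and $j\in J_1$, put

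$$F=\bar U^\top E_{I_2J_2}\bar V,\qquad\xi_i=\sum_{l\in J_2}E_{il}\bar V_l,\qquad\zeta_j=\sum_{l\in I_2}E_{lj}\bar U_l.$$

These three quantities are independent.

Apply matrix Bernstein to $F$, with $v\lesssim pr$ and $b\lesssim r/\sqrt N$. Since $\sigma_*^2\ge n_1p\ge1$, we obtain $\|F\|_{\rm op}\le\sigma_*/2$ except with probability $Cre^{-cn_2/r}$. On this event, $K=(\Sigma+F)^{-1}$ satisfies $\|K\|_{\rm op}\le2/\sigma_*$ and $\|K\Sigma\|_{\rm op}\vee\|\Sigma K\|_{\rm op}\le2$. Expanding $\tilde M_{ij}=(\Sigma U_i+\xi_i)^\top K(\Sigma V_j+\zeta_j)$ gives

$$\tilde M_{ij}-M_{ij}=-U_i^\top FK\Sigma V_j+p\,z_{ij},\qquad p\,z_{ij}=U_i^\top\Sigma K\zeta_j+\xi_i^\top K(\Sigma V_j+\zeta_j).$$

The sum of squares of the terms $U_i^\top FK\Sigma V_j$ is at most $4\|F\|_{\rm F}^2$, and

$$\mathbb E\|F\|_{\rm F}^2\lesssim pr^2\lesssim Np^2\lambda r/n_1\le Np^2\psi(\varepsilon).\tag{10}$$

Now condition on $F$ as well. Vector Bernstein, with $v\lesssim pr$ and $b\lesssim\sqrt{r/n_1}$, gives $\|\zeta_j\|\le p\sqrt{n_1}$ except with probability $2e^{-c/\lambda}$. When this holds, $\|K(\Sigma V_j+\zeta_j)\|\lesssim\sqrt{r/n_2}$.

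The first summand of $p\,z_{ij}$ is a linear form in independent entries of $E$. So is the second, given such a $\zeta_j$. In each form, both the sum of the squared coefficients and the largest absolute coefficient are $O(r/n_2)=O(p\lambda)$. Scalar Bernstein yields

$$\mathbb P(|z_{ij}|>s)\le Ce^{-cs^2/\lambda},\qquad0\le s\le1.\tag{11}$$

**Thresholding.** The map $h_\tau$ is 2-Lipschitz and takes values in $[0,1]$. It satisfies $|h_\tau(x)-x|\le\tau$ on $[0,1]$, and $\tau^2\ge\lambda$. Let $x=M_{ij}/p$ and $\delta=x\wedge(1-x)$.

If $\delta\le\tau/2$, then $h_\tau(x+z_{ij})$ is the endpoint nearest to $x$ unless $|z_{ij}|>\tau/2$. If $\delta>\tau/2$, then (11) bounds the mean squared error by $C(\tau^2+\lambda)\lesssim\tau\delta$. Thus, in both cases,

$$\mathbb E\{h_\tau(x+z_{ij})-x\}^2\lesssim\tau\delta+\lambda e^{-c\tau^2/\lambda}.$$

Sum this over the entries using (3), and add (10) using the Lipschitz property. The excluded events have total probability $O(n_2^{-2})$, and $\|\hat M-M\|_{\rm F}^2\le Np^2$ always. By (5),

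$$\frac{\mathbb E\|\hat M-M\|_{\rm F}^2}{Np^2}\lesssim\tau\varepsilon+\lambda e^{-c\tau^2/\lambda}+\psi(\varepsilon).$$

Since $\varepsilon\le\sqrt\lambda$, we have $\tau\varepsilon\lesssim\psi(\varepsilon)$. If $\tau<1/4$ and $C_1$ is large, the middle term is at most $\varepsilon^2\le\psi(\varepsilon)$. If $\tau=1/4$, it is at most $e^{-c\mu}$. The Frobenius bound follows from (7), because $Np^2/\sigma_*^2\le8r$.

**Operator norm.** We have $R_{\rm op}\le R_{\rm F}\wedge C\lambda$. Moreover,

$$\log(e+\lambda/\varepsilon^2)\le(1+2\log r)\log(e+\lambda/(r\varepsilon)^2).$$

Hence $\lambda\wedge r\psi(\varepsilon)\lesssim\sqrt{\log r}\,\psi(r\varepsilon)$, which gives the second bound. ∎

## C Proof of Theorem 2

It suffices to prove

$$R_{\rm F}\le C_{r,\gamma}(\varepsilon+e^{-(1-\gamma)\mu}).\tag{12}$$

Indeed, let $c$ be the constant of Theorem 1. If $\varepsilon\ge e^{-c\mu}$, then (5) gives $\psi(\varepsilon)\gtrsim e^{-c\mu}$, and Theorem 1 applies. Otherwise, (5) gives $\psi(\varepsilon)\gtrsim\varepsilon$, and (12) applies.

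Fix $\eta>0$ small in terms of $r$ and $\gamma$. Since $R_{\rm F}\le2r$, we may assume that $\varepsilon$ and $1/\mu$ are sufficiently small in terms of $r$ and $\eta$. Distances in $\mathbb R^{n_2}$ are measured by $|x|=\|x\|/\sqrt{n_2}$. As in [5, 14], a spectral step is followed by a classification of each row.

**Structure of the rows.** Take $S,v,S_0$ from Appendix A. Let $W\perp v$ be the span of the top $k$ right singular vectors of $S_0$. Put $\varepsilon_i=1-|P_WS_i|^2$, and let $b_i$ be a sign vector nearest to $S_i$. By (8), the $\varepsilon_i$ have average at most $\varepsilon$. Also,

$$|b_i-S_i|^2\le\|b_i-S_i\|_1/n_2\le\varepsilon_i,\qquad\mathrm{dist}(b_i,W)\le2\sqrt{\varepsilon_i}.\tag{13}$$

By (8) again, $\|Sv\|^2\le\varepsilon N$. Each column of $S_0$ therefore has norm at most $(1+\sqrt\varepsilon)\sqrt{n_1}$. It follows that $\|P_We_j\|^2\le k'/n_2$, where $k'=(1+\eta)k$.

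Let two sign vectors $b,b'$ lie within $\rho$ of $W$ and disagree on a fraction $f$ of the coordinates. Then $w=(b-b')/2$ has $|w|^2=f$. The triangle inequality gives $|P_Ww|\le\sqrt{k'}f$. Hence $f(1-k'f)\le\rho^2$, and so

$$f\le2\rho^2\quad\text{or}\quad f\ge1/k'-2\rho^2.\tag{14}$$

**Centers.** Assign the rows independently and uniformly to two halves. For each half, trim its adjacency matrix and multiply it on the right by $2(I-vv^\top)/p$. Let $\hat W$ be the top $k$ right singular space of the result.

By (6) and (8), this matrix is within $\sqrt{\varepsilon N}+C\sqrt{n_1/p}$, in operator norm, of the corresponding rows of $S_0P_W$. By matrix Bernstein, those rows have $k$th singular value at least $c\sqrt{N/k}$. Thus (7) gives $\|P_{\hat W}-P_W\|_{\rm op}\le\eta$, except with probability $O(n_2^{-2})=O(\varepsilon)$. We use $\hat W$ only to classify rows in the other half, which are independent of it given the split.

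Among the sign vectors within $3\eta$ of $\hat W$, choose a maximal family whose members pairwise disagree on a fraction at least $1/(2k)$. Call its members *centers*. Their projections onto $\hat W$ lie in the unit ball and are at least $1/\sqrt k$ apart. So there are at most $L=(1+2\sqrt k)^k$ centers for each half.

Each center is within $4\eta$ of $W$, so the average of its coordinates is at most $4\eta$ in absolute value. By (14), distinct centers for one half disagree on a fraction at least $1/k-O(\eta)$.

Call row $i$ *regular* if $\varepsilon_i\le\eta^2$. The fraction of irregular rows is at most $\varepsilon/\eta^2$. For a regular row, (13), maximality and (14) give a center $c_i$ that disagrees with $b_i$ on a fraction at most $32\eta^2$.

**Classification.** Assign row $i$ to a center $c$ maximizing $\langle c,A_i\rangle$. Suppose that $i$ is regular and $c\ne c_i$. Let $X_+$ count its edges on $\{c_i=1,c=-1\}$, and let $X_-$ count its edges on $\{c_i=-1,c=1\}$. These counts are independent, with

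$$\mathbb EX_+\ge\mu-C\eta n_2p,\qquad\mathbb EX_-\le33\eta^2n_2p.$$

Since $n_2p=2k\mu$ and $\eta$ is small,

$$\mathbb P(X_-\ge X_+)\le\mathbb E\,\eta^{X_+-X_-}\le\exp\{-(1-\eta)\mathbb EX_++\eta^{-1}\mathbb EX_-\}\le e^{-(1-\gamma)\mu}.$$

Let $x$ be $\varepsilon$ plus the fraction of rows that are irregular or not assigned to $c_i$. On the event that both spectral steps succeed, its expectation is at most $\varepsilon+\varepsilon/\eta^2+Le^{-(1-\gamma)\mu}$.

**Recovery of the subspace.** Let row $i$ of $\hat M$ be $p(\mathbf 1+c)/2$, where $c$ is its assigned center. Partition the columns into at most $4^L$ classes according to the values of all centers. Columns of $\hat M$ in one class are identical. Obtain $\hat M'$ by setting to zero every class with fewer than $\eta n_2$ columns. Our estimator projects onto the top $r$ left singular vectors of $\hat M'$.

For each center $c$ that occurs as some $c_i$, let $i(c)$ be such a row with the smallest $\varepsilon_i$. If $c_i=c$, then $b_i$ and $b_{i(c)}$ disagree on a fraction at most $64\eta^2$. By (13) and (14), that fraction is in fact at most $8\varepsilon_i$.

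Let $J^*$ be the set of columns on which every such $c$ agrees with $b_{i(c)}$. It omits at most $64L\eta^2n_2$ columns. On $J^*$, the squared Frobenius error of $\hat M$ is at most $CxNp^2$. For small $\eta$, at least half of each retained class lies in $J^*$. Therefore

$$\|(I-P_M)\hat M'\|_{\rm F}^2\le CxNp^2,\qquad\|\hat M'-M\|_{\rm F}^2\le C(x+L\eta^2+4^L\eta)Np^2.$$

If $rx$ is below a small constant, the second bound gives $\sigma_r(\hat M')\ge\sigma_*/2$. The loss is then at most $2\|(I-P_M)\hat M'\|_{\rm F}^2/\sigma_r(\hat M')^2\le Crx$. Otherwise, the loss is at most $2r\le Cr^2x$. Taking expectations proves (12). ∎

## D Proof of Proposition 2

Let $A_{\rm re}$ be the regularized matrix of [15], and let $\hat U\hat\Sigma\hat V^\top$ be its rank-$r$ truncated SVD. By equation (16) there, $\|A_{\rm re}-M\|_{\rm op}\lesssim\sqrt{n_1p}$ with probability tending to one. On this event $\|\hat\Sigma\|_{\rm op}\le2p\sqrt N$, and (7) gives $\|\hat V-VO\|_{\rm F}=o(1)$ for an orthogonal matrix $O$.

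We have $(I-P_M)\hat U\hat\Sigma=(I-P_M)(A_{\rm re}-M)\hat V$. With $E=A-M$, this gives

$$2p\sqrt N\,\|\hat P-P_M\|_{\rm F}\ge\|EV\|_{\rm F}-\|U^\top EV\|_{\rm F}-\|(A-A_{\rm re})V\|_{\rm F}-o(\sqrt{n_1p}).$$

First, $\mathbb E\|U^\top EV\|_{\rm F}^2\le r^2p=o(n_1p)$.

Second, a row is changed by regularization only if it or one of its neighbors has degree above $2n_1p$. This has probability at most $(1+n_2p)e^{-cn_1p}$. By (9) and Cauchy–Schwarz, $\mathbb E\|(A-A_{\rm re})V\|_{\rm F}^2=o(n_1p)$.

Finally, $\|EV\|_{\rm F}^2$ is a sum of $n_1$ independent terms, each with second moment $O_r(p^2)$. Its mean is

$$\sum_{i,j}M_{ij}(1-M_{ij})\|V_j\|^2\ge\frac1{2p}\sum_j\|Me_j\|^2\|V_j\|^2\ge\frac{\sigma_*^2}{2p}\sum_j\|V_j\|^4\ge\frac{rn_1p}{16}.$$

Chebyshev's inequality now gives $\|\hat P-P_M\|_{\rm F}^2\gtrsim r/(n_2p)\gtrsim\lambda$ with probability tending to one. ∎

## E Proof of Theorem 3 and Corollary 1

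Both constructions use the following lemma to pass from matrices to subspaces.

**Lemma 1.** *Let $\Pi$ be an orthogonal projection with $\Pi Z=\Pi Z'$, and suppose that $\|Z'x\|\le K\|\Pi Z'x\|$ for all $x$. Then, for every matrix $Q$ and in either norm,*

$$\|(Z-Z')Q\|\le(1+K)\,\|ZQ\|_{\rm op}\,\|P_Z-P_{Z'}\|.$$

*Proof.* The matrix $R=(P_Z-P_{Z'})ZQ$ has the form $ZQ-Z'B$. Thus $\Pi R=\Pi Z'(Q-B)$, which gives $\|Z'(Q-B)\|\le K\|R\|$. Now use $(Z-Z')Q=R-Z'(Q-B)$. ∎

### E.1 The term $\psi$

**Base design.** Let $q$ be the largest power of two with $q\le r$. Put $t=r-q<q$ and $n'=\lfloor n_1/4\rfloor$. Let $H$ be the Sylvester Hadamard matrix of order $q$.

Split $[n']$ into $q-1$ intervals whose lengths differ by at most one. On each interval, let $y_i$ be a different nonconstant row of $H$. Split $[n']$ again into $q$ such intervals. On each of these, let $x_i$ consist of the first $t$ entries of a different row of $H$.

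Form $(Y,X)$ from the four rows $(\pm y_i,\pm x_i)$ for each $i$, followed by $n_1-4n'$ zero rows. With $u$ the indicator of the first $4n'$ rows, let

$$Z=\tfrac12\big(u\mathbf 1^\top+Y,\ \ u\mathbf 1^\top+X,\ \ u\mathbf 1^\top-X\big)\in\{0,1\}^{n_1\times(q+2t)}.$$

Call the first $q$ columns *main* and the remaining ones *side* columns. Give a main column weight $w_c=(q-1)/q$ and a side column weight $w_c=1/2$. The weights sum to $k$. Since $Y\mathbf 1=0$, the matrix $D=\mathrm{diag}(w_c)$ satisfies

$$4ZDZ^\top=k\,uu^\top+\tfrac{q-1}{q}YY^\top+XX^\top.$$

The three summands have mutually orthogonal ranges, of dimensions $1$, $q-1$ and $t$. Their nonzero eigenvalues are at least $n_1-4r$. Hence

$$\mathrm{rank}(Z)=r,\qquad\sigma_r(Z)^2\ge\sigma_r(ZD^{1/2})^2\ge(n_1-4r)/4.\tag{15}$$

We also have $\|Y\|_{\rm op}\lesssim\sqrt{n_1}$. By dimension counting, the row space of $Z$ consists of all vectors $(\alpha,\beta,\beta')$ such that $\beta_b+\beta'_b=\frac2q\sum_a\alpha_a$ for every $b\in[t]$.

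**Spikes.** Take $s=q$ for the Frobenius bound and $s=1$ for the operator bound. For a small constant $c_1\le1/2$, set

$$z=1\wedge\frac{r\varepsilon}{s},\qquad\delta_0=1\wedge\sqrt{\lambda\log(e+\lambda/z^2)},\qquad g=2\vee\lceil\delta_0/z\rceil,\qquad\delta=c_1\delta_0.$$

Since $\delta_0\ge\sqrt\lambda$, we have $e+\lambda/z^2\le g^3$. It follows that

$$g\le2/\varepsilon,\qquad s\delta/g\le c_1r\varepsilon,\qquad\delta^2\le3c_1^2\lambda\log g,\qquad\delta^2/g\ge c_1^2\psi(z)/2.\tag{16}$$

The two interval partitions have a common refinement with at most $2q$ pieces. Cut each piece into groups of $g$ indices. At most $2qg\le n'/2$ indices are left over. Repeating these groups for the four sign choices gives groups of identical rows of $Z$.

A *cell* is a pair $(G,a)$, where $G$ is a group, $a\le s$, and $Z_{ia}=1$ for $i\in G$. By sign symmetry, the number $T$ of cells is at least $sn'/g$.

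Let $\omega\in[g]^T$ select one row in each cell. Define the $n_1\times q$ matrix $\xi=\xi(\omega)$ by

$$\xi_{ia}=\delta\big(g^{-1}-1\{\omega\text{ selects }i\text{ in }(G,a)\}\big)\qquad\text{for }i\in G\text{ and }(G,a)\text{ a cell},$$

and set its other entries to zero. Let $\Xi$ have main part $\xi$ and side entries $\Xi_{ic}=\frac2q(\sum_a\xi_{ia})Z_{ic}$. Put $Z_\omega=Z+\Xi$.

The rows of $\Xi$ lie in the row space of $Z$, and they sum to zero within each group. Therefore

$$Z^\top\Xi=0,\qquad Z_\omega^\top Z_\omega\succeq Z^\top Z,\qquad\mathrm{rank}(Z_\omega)=r.\tag{17}$$

Each row of $\xi$ has at most $q/2$ nonzero entries. Thus $Z_\omega$ has the same support as $Z$, and its nonzero entries in column $c$ lie in $[1/2,h_c]$, where

$$h_c=\begin{cases}1+\delta/g,&c\le s,\\1,&s<c\le q,\\1+2s\delta/(qg),&c>q.\end{cases}$$

In all cases $h_c\le3/2$.

**Membership in $\Theta_2$.** Let $\ell=4\sigma_*^2/\{p^2(n_1-4r)\}$. For each $c$, take $m_c=\lceil\ell w_ch_c^2\rceil$ copies of column $c$ of $Z_\omega$, multiplied by $p/h_c$. Since $\sum_cw_ch_c^2\le k+9s\delta/g$, (16) gives

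$$\sum_cm_c\le n_2\frac{(1-\varepsilon)(1+18c_1\varepsilon)}{1-4r/n_1}+2r\le n_2$$

for small $c_1$ and large $C_*$. Add zero columns to obtain $M_\omega\in[0,p]^{n_1\times n_2}$.

This matrix has the same column space as $Z_\omega$, and $M_\omega M_\omega^\top\succeq p^2\ell Z_\omega DZ_\omega^\top$. By (15) and (17), $M_\omega\in\Theta_2$.

**Packing.** Let $\omega$ be uniform. For unit vectors $\alpha,\beta$, the quantity $\alpha^\top\xi\beta$ is a sum of independent centered variables, one per cell, bounded by $2\|\alpha_G\||\beta_a|$. The squares of these bounds sum to at most $4$. Hoeffding's inequality and $1/4$-nets of the two spheres give $\|\xi\|_{\rm op}\le C\sqrt{n_1}$ for at least half of all $\omega$. For these $\omega$ we also have $\|\Xi\|_{\rm op}\lesssim\sqrt{n_1}$, because the side part has Frobenius norm at most $2\|\xi\|_{\rm op}$.

A Hamming ball of radius $T/10$ in $[g]^T$ has at most $2^{0.47T}g^{T/10}\le g^{0.57T}$ points. By (2) and (16), $T$ exceeds any given constant when $C_*$ is large. A greedy choice among the retained $\omega$ therefore gives a set $\Omega$ with $\log|\Omega|\ge T\log g/3$ and pairwise Hamming distances at least $T/10$.

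Let right multiplication by $Q$ extract the main coordinates of a row and subtract their average. For distinct $\omega,\omega'\in\Omega$, each row of $\xi(\omega)-\xi(\omega')$ has at most $q/2$ nonzero entries. Centering thus retains at least half of its squared norm, and

$$\|(Z_\omega-Z_{\omega'})Q\|_{\rm F}^2\ge\delta^2T/10.$$

When $s=1$, this matrix has rank one, so the same bound holds in operator norm.

Apply Lemma 1 with $\Pi=P_Z$. By (17), $\Pi Z_\omega=Z$. Since the rows of $\Xi$ lie in the row space of $Z$, we may take $K\le1+\|\Xi\|_{\rm op}/\sigma_r(Z)\lesssim1$. Also, $\|Z_\omega Q\|_{\rm op}\le\|Y\|_{\rm op}/2+\|\xi\|_{\rm op}\lesssim\sqrt{n_1}$. In the relevant norm,

$$\|P_{M_\omega}-P_{M_{\omega'}}\|^2\gtrsim\delta^2T/n_1\gtrsim c_1^2s\,\psi(z).\tag{18}$$

**Information.** All the $M_\omega$ have the same support, and their nonzero entries lie in $[p/3,p]$. By Cauchy–Schwarz, $\|Z_\omega-Z_{\omega'}\|_{\rm F}^2\le6\delta^2T$. Moreover, $pm_c\lesssim\sigma_*^2/(n_1p)+p\lesssim1/\lambda$.

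The Kullback–Leibler divergence of Bernoulli$(a)$ from Bernoulli$(b)$ is at most $(a-b)^2/\{b(1-b)\}$. Hence, by (16),

$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le\frac6p\|M_\omega-M_{\omega'}\|_{\rm F}^2\le\frac{C\delta^2T}{\lambda}\le C'c_1^2\log|\Omega|.$$

For small $c_1$, Fano's inequality shows that every decoder of a uniform $\omega\in\Omega$ errs with probability at least $1/2$. By (18), the minimax risk is at least a constant times $s\psi(z)$.

Taking $s=q>r/2$ gives $R_{\rm F}\gtrsim r\psi(\varepsilon)$. Taking $s=1$ gives $R_{\rm op}\gtrsim\psi(1\wedge r\varepsilon)=\psi(r\varepsilon)$.

### E.2 The exponential term

The next lemma cancels a prescribed Gram error with sign vectors. Its use of the entrywise sine follows Krivine [6].

**Lemma 2.** *Let $\Delta$ be a symmetric $r\times r$ matrix with zero diagonal and $\|\Delta\|_{\rm op}\le n/10$. There are at most $n$ vectors $y_l\in\{\pm1\}^r$ such that*

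$$\Big\|\sum_ly_ly_l^\top+\Delta-nI\Big\|_{\rm op}\le Cr\log r.$$

*Proof.* We use induction on $n$. If $n\le C_2r\log r$, for a large constant $C_2$, take no vectors.

Otherwise, put $n_0=\lceil n/2\rceil$ and $B=-\Delta/n_0$. The operator norm is submultiplicative under entrywise products. So the matrix $B'$ with entries $\sin(\pi B_{ab}/2)$ has norm at most $\sinh(\pi/10)<1$. By the Gaussian arcsine identity, the sign vector of an $N(0,I+B')$ vector has second moment matrix $I+B$.

Draw $n_0$ independent such vectors. The matrix $\Delta'=\sum_ly_ly_l^\top+\Delta-n_0I$ has zero diagonal and mean zero. By matrix Bernstein,

$$\mathbb P(\|\Delta'\|_{\rm op}>n/30)\le2re^{-cn/r}<1.$$

Fix an outcome with $\|\Delta'\|_{\rm op}\le n/30\le(n-n_0)/10$, and apply the induction hypothesis to $\Delta'$ and $n-n_0$. ∎

If $e^{-\mu}\le\varepsilon$, then (5) gives $\psi(\varepsilon)\gtrsim e^{-\mu}$, and Appendix E.1 suffices. Assume therefore that $e^{-\mu}>\varepsilon$. With $m=\lfloor n_2/(2k)\rfloor$, we have $mp^2\le\mu^2(2k/n_2)\le\mu^2e^{-\mu}\le1$. Since $\log(1-p)\ge-p-p^2$ for $p\le1/2$,

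$$(1-p)^m\ge e^{-\mu-1}.\tag{19}$$

**The prior.** Let $Y^{(1)}$ have $n'=\lfloor n_1/2\rfloor$ rows, first column $\mathbf 1$, and $k$ further columns of independent uniform signs. The matrix $\Delta=Y^{(1)\top}Y^{(1)}-n'I$ has zero diagonal. By matrix Bernstein, $\|\Delta\|_{\rm op}\le n_1/20$ with probability at least $1/2$.

This ball of symmetric zero-diagonal matrices has a $1$-net of size at most $(1+n_1/10)^{r^2/2}$. So, for some fixed $\Delta_0$ in the ball, the event $\mathcal G=\{\|\Delta-\Delta_0\|_{\rm op}\le1\}$ satisfies

$$\mathbb P(\mathcal G)\ge n_1^{-r^2}.\tag{20}$$

Apply Lemma 2 to $\Delta_0$ with $n=n_1-n'$. Negate vectors as needed to make their first entries $1$, and add zero rows, to form a fixed $n\times r$ matrix $Y^{(2)}$. Stack $Y^{(1)}$ and $Y^{(2)}$ to obtain $Y$. On $\mathcal G$,

$$\|Y^\top Y-n_1I\|_{\rm op}\le Cr\log r,\qquad Y^{(2)\top}Y^{(2)}\succeq n_1I/3.$$

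By (2) and (4), $M(Y)\in\Theta_2$ on $\mathcal G$.

Apply Lemma 1 with $Q=I$ and with $\Pi$ the projection onto the last $n$ coordinates. Any two matrices $Y,Y'$ in this family satisfy

$$\|Y-Y'\|_{\rm F}^2\lesssim n_1\|P_Y-P_{Y'}\|_{\rm F}^2.$$

Given an estimator $\hat P$, let $\hat Y$ be a member of the family whose projection is nearest to $\hat P$. On $\mathcal G$, it follows that

$$\|\hat Y-Y\|_{\rm F}^2\lesssim n_1\|\hat P-P_Y\|_{\rm F}^2.\tag{21}$$

**Erasures.** First draw $Y^{(1)}$ without conditioning on $\mathcal G$, and draw $A$ from $M(Y)$. Call $(i,a)\in[n']\times[k]$ *erased* if row $i$ has no edge in the $2m$ columns associated with $a$.

Erasures occur independently with probability $(1-p)^m$, whatever the signs. Given $A$, the erased signs are independent and uniform. The number of erased signs that $\hat Y$ gets wrong is therefore binomial. By (19) and (2), its mean satisfies

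$$\nu=\tfrac12n'k(1-p)^m\ge cn_1re^{-\mu}\ge cn_1r\varepsilon\ge cC_*r^2\log n_1.$$

This number is at most $\nu/2$ with probability at most $e^{-\nu/8}\le n_1^{-r^2}/2$. By (20), it exceeds $\nu/2$ with probability at least $1/2$ given $\mathcal G$.

Use the conditional law given $\mathcal G$ as a prior on $\Theta_2$. Then (21) gives $R_{\rm F}\gtrsim\nu/n_1\gtrsim re^{-\mu}$. Finally, $R_{\rm op}\ge R_{\rm F}/(2r)\gtrsim e^{-\mu}$. This completes the proof of Theorem 3. ∎

### E.3 Proof of Corollary 1

Suppose that $\lambda\to0$ and $\varepsilon=o(\sqrt\lambda)$. Then $\psi(\varepsilon)=o(\lambda)$. Since $\mu\ge2/\lambda$ eventually, we also have $e^{-c\mu}=o(\lambda)$. Theorem 1 gives $R_{\rm F}=o(r\lambda)$.

Conversely, suppose that $R_{\rm F}=o(r\lambda)$. By Theorem 3 and the bound $\psi(\varepsilon)\ge\lambda\wedge\varepsilon\sqrt\lambda$, we have $\varepsilon=o(\sqrt\lambda)$. In particular, $\mu\le4/\lambda$ eventually. Theorem 3 then gives $e^{-4/\lambda}=o(\lambda)$, which forces $\lambda\to0$.

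The operator statement follows from Theorems 1 and 3, because $\psi(r\varepsilon)=\lambda$ when $r\varepsilon\ge\sqrt\lambda$. ∎
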